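# Discontinuous quasi-variational inequalities without interior points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding $\bar x\in S(\bar x)$ and $\bar y\in T(\bar x)$ such that
$$\langle \bar y,z-\bar x\rangle\ge 0,\qquad \forall z\in S(\bar x),$$
on a closed convex subset of a Banach space. The operator $T$ has nonempty convex $w^*$-compact values. In place of continuity or monotonicity, it satisfies only the closedness condition of Yao and Guo.

Let $S$ be a Hausdorff continuous self-map with closed convex values that meet a fixed compact set, and assume a Karamardian condition. All hypotheses are taken in the norm topology, or all in the weak topology. We prove that a solution exists whenever the affine hulls of the sets $S(x)$ have codimension at most one. No interior points are needed.

The bound is exact for every weakly compact convex set $A$ with more than one point: if $A$ has codimension at least two, some such problem whose constraint sets are translates of $A$ has no solution. In particular, an existence theorem stated by Chu and Lin holds in $R^n$ only for $n\le2$.

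Finally, in the norm topology and on a domain with interior points, $T$ can be replaced by an upper semicontinuous operator without changing the solutions of any problem whose convex constraint sets meet the interior. The corresponding reduction fails on the positive cone of $\ell^2$.

**Keywords:** quasi-variational inequality, discontinuous operator, Karamardian condition, Hausdorff continuous multifunction, constraint qualification.

**2020 Mathematics Subject Classification:** 47J20, 49J40, 47H04, 52A07.

## 1. Introduction and preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $C,D$ are nonempty closed convex subsets of $X$. Given multifunctions $T:C\to2^{X^*}$ and $S:C\to 2^D$, our subject is the problem

**QVI**$(T,S,C,D)$: find $\bar x\in C$ and $\bar y\in T(\bar x)$ with $\bar x\in S(\bar x)$ and $\langle\bar y,z-\bar x\rangle\ge0$ for all $z\in S(\bar x)$.

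When $S$ has the constant value $A$, we write **VI**$(T,A)$.

The problem goes back to Chan and Pang [4] in $R^n$ and to Shih and Tan [17] in locally convex spaces. To reach operators that are neither upper semicontinuous nor monotone, Yao and Guo [19] asked only that the set
$$\Big\{x\in C;\ \inf_{y\in T(x)}\langle y,x-z\rangle\le0\Big\}\tag{1.1}$$
be closed for each $z\in D$. Here the test point $z$ is fixed, whereas in a quasi-variational inequality it has to move with $x$. Lunsford [15] met this difficulty by assuming closedness in the pair $(x,z)$. The other remedy is to restrict the shape of the sets $S(x)$. In 1997, Cubiotti [6, Theorem 4.1] proved a slightly more general form of

**Theorem A.** *Let $X=R^n$, $C=D$, and suppose that $C_R=C\cap B(R)$ is nonempty, where $B(R)$ is the closed ball of radius $R>0$ about the origin. Assume that*

(i) *$T$ has nonempty compact convex values, and the sets (1.1) are closed;*

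(ii) *$S$ has closed convex values, and $x\mapsto S(x)\cap B(R)$ is continuous on $C_R$;*

(iii) *$\operatorname{aff}(S(x)\cap B(R))=\operatorname{aff}C_R$ for $x\in C_R$;*

(iv) *if $x\in S(x)$, $\|x\|=R$ and $y\in T(x)$, then $\langle y,x-z\rangle\ge0$ for some $z\in S(x)$ with $\|z\|<R$.*

*Then QVI$(T,S,C,C)$ has a solution in $B(R)$.*

For infinite dimensions, Ricceri [16] conjectured an existence theorem in which every $S(x)$ has nonempty interior relative to $\operatorname{aff}D$. This hypothesis appears in the partial answers [7, 8]. To the best of our knowledge, it has not been removed in later work such as [9, 13]. It combines two requirements:
$$\operatorname{ri}S(x)\ne\emptyset\qquad\text{and}\qquad \operatorname{aff}S(x)=\operatorname{aff}D.\tag{1.2}$$
The first excludes basic infinite-dimensional constraints, such as an obstacle constraint $z\ge m(x)$ in $L^p(0,1)$, $1<p<\infty$. Chu and Lin [5, Theorem 2.7] proposed to keep the first requirement and drop the second. Their assertion, made for normed spaces, is

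**Statement B.** *Let $H\subseteq K$ be compact subsets of $C$, with $H$ finite-dimensional, and let $T$ be defined on $X$. Assume that*

(i) *$S$ is Hausdorff continuous, with closed convex values that meet $H$;*

(ii) *$\operatorname{ri}S(x)\neq\emptyset$ for $x\in K$;*

(iii) *$T$ has nonempty convex $w^*$-compact values on $D$, and the sets (1.1), formed with $x\in D$, are closed;*

(iv) *for some neighborhood $V_0$ of $0$, every $x\in(D+V_0)\setminus K$ and $y\in T(x)$ admit $z\in S(x)\cap H$ with $\langle y,z-x\rangle<0$.*

*Then QVI$(T,S,C,D)$ has a solution in $K$.*

Their limit argument uses that a relative interior point of $S(\bar x)$ lies in $S(x)$ for $x$ near $\bar x$. This is justified for sets with a common affine hull, but not in general.

The purpose of this paper is to determine which shapes of constraint sets are compatible with (1.1). It turns out that the interior is the dispensable half of (1.2).

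* **Existence** (Theorems 2.5 and 2.6). Let $S$ be a Hausdorff continuous self-map satisfying a coercivity condition, in either the norm or the weak topology. A solution exists if $\operatorname{aff}S(x)$ has codimension at most one in $X$, or in $\operatorname{aff}D$ when the latter is closed. More generally, it suffices that the cone generated by $D-S(x)$ be polyhedral. This gives a counterpart of Theorem A in every reflexive space, with no interior points.

* **Exactness** (Theorem 2.7). Among weakly compact convex sets, those whose translates always give solvable problems are exactly the singletons and the sets of codimension at most one. Statement B is therefore false in $R^3$. Hausdorff continuity cannot be weakened to Mosco continuity (Example 2.9).

* **Hidden continuity** (Theorem 2.10). Suppose that $D$ has interior points and the sets (1.1) are norm closed. Then $T$ is equivalent to an upper semicontinuous operator for all convex constraints that meet the interior. So in that setting the discontinuity is only apparent. Without interior points it can be essential (Example 2.11).

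We use several earlier ideas. The enlargement of $S(x)$ is taken from [5], and the fixed point step follows Yannelis and Prabhakar [18]. When our cone is a subspace, the cone condition is the constraint qualification of Attouch and Brezis [1]. Polyhedrality is known to govern the boundary continuity of convex functions [10, 11], and the convex function behind our counterexample is in the spirit of the converse results in [10]. Castellani, Giuli and Pappalardo [3] treated quasi-equilibrium problems on polytopes in $R^n$.

Kanzow and Steck [12] need no interior points either, but their operators are bounded and pseudomonotone, which ours need not be. We do not settle Ricceri's conjecture. Nor do our norm-topology results contain those of [7, 8, 9], where coercivity is imposed only at fixed points of $S$.

We now fix notation. We write $B(z,r)$ for a closed ball, $B(r)=B(0,r)$, $d(x,A)=\inf_{a\in A}\|x-a\|$ and $t^+=\max\{t,0\}$. The symbol $\operatorname{ri}A$ denotes the interior of $A$ relative to $\operatorname{aff}A$, and $\operatorname{cone}E$ is the set of nonnegative combinations of points of $E$. Codimension is always algebraic. A cone is *polyhedral* if it has the form $L+\operatorname{cone}\{v_1,\dots,v_N\}$, where $L$ is a closed subspace and $N\geq 0$.

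The letter $\tau$ denotes the norm topology or the weak topology. We call $T$ *$\tau$-admissible* if its values are nonempty, convex and $w^*$-compact, and the set (1.1) is sequentially $\tau$-closed for every $z\in D$. We call $S$ *$\tau$-Hausdorff continuous* if the Hausdorff distance from $S(x_n)$ to $S(x)$ tends to $0$ whenever $x_n\to x$ in $\tau$.

In both topologies, the closed convex hull of a compact set is compact, by the theorems of Mazur and Krein. Also, compact sets are sequentially compact and their sequentially closed subsets are closed, by the Eberlein–Šmulian theorem.

## 2. Main theorems on QVI$(T,S,C,D)$

We begin with four propositions. For an admissible $T$ and $x\in C$, put
$$P(x)=\{z\in X;\ \langle y,z-x\rangle<0\ \text{ for all }y\in T(x)\}.$$
The set $T(x)$ is $w^*$-compact, hence norm bounded. So $P(x)$ is open and convex, and $x\notin P(x)$. The set (1.1) equals $\{x\in C;\ z\notin P(x)\}$.

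**Proposition 2.1.** *Let $A\subseteq X$ be nonempty and convex. Then $A\cap P(x)=\emptyset$ if and only if some $y\in T(x)$ satisfies $\langle y,z-x\rangle\ge0$ for all $z\in A$.*

**Proof.** By Kneser's minimax theorem [14],
$$\sup_{z\in A}\min_{y\in T(x)}\langle y,x-z\rangle=\min_{y\in T(x)}\sup_{z\in A}\langle y,x-z\rangle .$$
The two conditions say, respectively, that the left and the right side are at most $0$. ∎

**Proposition 2.2.** *Let $A\subseteq D$ be closed and convex, and let $z\in A$. Then*
$$\operatorname{cone}(D-A)=\operatorname{cone}(D-z)+\operatorname{span}(A-A).\tag{2.1}$$
*This cone is polyhedral in each of the following cases:*

(a) *$\operatorname{aff}A$ has codimension at most one in $X$;*

(b) *$\operatorname{aff}D$ is closed, and $\operatorname{aff}A$ has codimension at most one in it;*

(c) *$A\cap\operatorname{ri}D\ne\emptyset$;*

(d) *$D$ is a finite intersection of closed half-spaces.*

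**Proof.** The set $D-A$ contains $D-z$ and the symmetric set $A-A$, and $w-a=(w-z)+(z-a)$. This gives (2.1).

Let $L_0=\operatorname{span}(A-A)$ and $E=(A-z)\cap B(1)$. Consider the bounded operator $\lambda\mapsto\sum_{e\in E}\lambda_e e$ on $\ell^1(E)$. It sends the positive part of the unit ball into the closed convex set $A-z$, and its range contains $E$. So its range is $L_0$. By the open mapping theorem, an operator range of finite codimension in a Banach space is closed. Hence $L_0$ is closed in cases (a) and (b). Modulo $L_0$, the cone (2.1) lies in a space of dimension at most one, so it is polyhedral.

In case (c), the closed set $D$ contains a relative ball of $\operatorname{aff}D$, and hence a relative ball of its closure. So $\operatorname{aff}D$ is closed, and (2.1) is the closed subspace $\operatorname{span}(D-D)$.

In case (d), $\operatorname{cone}(D-z)$ is the inverse image of a finitely generated cone in a finite-dimensional quotient of $X$. Adding a subspace preserves this property. ∎

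The next proposition replaces interior points in the limit argument. No bound is assumed on the functions $h_n$.

**Proposition 2.3.** *Let $A\subseteq D$ be nonempty, closed and convex, with $\operatorname{cone}(D-A)$ polyhedral. Let $A_n\subseteq D$ be nonempty sets such that $d(\cdot,A_n)\to0$ uniformly on bounded subsets of $A$. Let $h_n$ be continuous affine functions on $X$ with $h_n\ge0$ on $A_n$. Then, for every $z\in A$ and $r>0$, there is $w\in D\cap B(z,r)$ such that $h_n(w)\ge0$ for infinitely many $n$.*

**Proof.** Put $U=D\cap B(z,r)$, $A'=A\cap B(z,r)$ and $\Gamma=\operatorname{cone}(D-A)$. Contracting towards $z$ shows that $\Gamma=\operatorname{cone}(U-A')$. Suppose that the conclusion fails:
$$\text{for each }w\in U,\quad h_n(w)<0\ \text{ for all large }n.\tag{2.2}$$

Write $\Gamma=L+\operatorname{cone}\{v_1,\dots,v_N\}$. We may take $L=\Gamma\cap(-\Gamma)$, since this subspace is a finite-dimensional extension of the original one and is therefore closed. Then $A-A\subseteq L$.

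By Carathéodory's theorem, the class of any $v\in\Gamma$ in $X/L$ is a nonnegative combination of a linearly independent family of classes of the $v_i$. There are finitely many such families. So there is a constant $\kappa$ such that each $v\in\Gamma$ can be written as
$$v=l+\sum_i\lambda_iv_i,\qquad l\in L,\quad\lambda_i\ge0,\quad\|l\|+\sum_i\lambda_i\le\kappa\|v\|.$$
Let $y_n$ be the linear part of $h_n$, and set
$$\nu_n=\|y_n|_L\|+\max\{0,\langle y_n,v_1\rangle,\dots,\langle y_n,v_N\rangle\}.$$
Then $\langle y_n,v\rangle\le\kappa\nu_n\|v\|$ for $v\in\Gamma$. For $a\in A$ and $a'\in A_n$ we have $a'-a\in\Gamma$ and $h_n(a')\ge0$. It follows that
$$h_n(a)\ge-\kappa\nu_n\,d(a,A_n),\qquad\forall a\in A.$$
Taking $a=z$ and using (2.2), we see that $\nu_n>0$ for large $n$. Dividing $h_n$ by $\nu_n$, we may assume that $\nu_n=1$. Then
$$h_n\ge-\varepsilon_n\ \text{ on }A',\qquad\text{where }\varepsilon_n\to0.\tag{2.3}$$

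By (2.2) and (2.3), $h_n(z)\to0$, and $\limsup_n\langle y_n,w-a\rangle\le0$ for $w\in U$ and $a\in A'$. So $\limsup_n\langle y_n,v\rangle\le0$ for every $v\in\Gamma$. In particular, $y_n\to0$ pointwise on $L$, and the second term of $\nu_n$ tends to $0$. Therefore
$$\|y_n|_L\|\to1.\tag{2.4}$$

Now let $F=U\cap(z+L)$. This is a closed convex set containing $A'$. Suppose that $v=\lambda(w-a)\in L$, with $\lambda>0$, $w\in U$ and $a\in A'$. Then $w\in a+L=z+L$, so $w\in F$. Thus the convex set $F-A'$ is absorbing in the Banach space $L$. By Baire's theorem, its closure contains $L\cap B(\delta)$ for some $\delta>0$.

By (2.2), the closed sets $F_j=\{w\in F;\ h_n(w)\le0\text{ for all }n\ge j\}$ cover $F$. Baire's theorem, now applied in $F$, gives an index $j$, a point $w_0\in F$ and $t\in(0,1)$ with $F\cap B(w_0,2rt)\subseteq F_j$. For $w\in F$, the point $(1-t)w_0+tw$ lies in this set. Hence
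$$h_n(w)\le |h_n(w_0)|/t,\qquad\forall w\in F,\ n\ge j.$$
Moreover, $h_n(w_0)=h_n(z)+\langle y_n,w_0-z\rangle\to0$, because $w_0-z\in L$. Together with (2.3), this yields
$$\delta\|y_n|_L\|\le\sup_F h_n-\inf_{A'}h_n\le|h_n(w_0)|/t+\varepsilon_n\to0,$$
which contradicts (2.4). ∎

The last proposition provides the data for the converse.

**Proposition 2.4.** *Let $A$ be a nonempty weakly compact convex set whose affine hull has codimension at least two in $X$. Then there are $p_k\in X$ and $f_k\in X^*$, $k\geq 1$, such that*

(i) *$\|p_k\|=O(4^{-k})$;*

(ii) *$f_k(p_k)\ge1$ and $f_k(p_{k+1})\ge1$;*

(iii) *$\limsup_kf_k(p)\le0$ for each $p$ in the closed convex hull of $\{p_j;\ j\ge1\}$;*

(iv) *$\sigma_k:=\sup_{A-A}|f_k|\to0$.*

**Proof.** Let $L_0=\operatorname{span}(A-A)$, and let $L$ be its closure. Either $L$ has codimension at least two, or $L\ne L_0$.

In the first case, choose $\xi,\zeta\in X^*$ vanishing on $L$, and $u,v\in X$ with $\xi(u)=\zeta(v)=1$ and $\xi(v)=\zeta(u)=0$. With $t_k=4^{-k}$, put
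$$p_k=t_ku+t_k^2v,\qquad f_k=\frac5{t_k}\Big(\xi-\frac{\zeta}{2t_k}\Big).$$
Then $f_k(p_k)=5/2$, $f_k(p_{k+1})=35/32$ and $\sigma_k=0$. Each $p$ in the closed convex hull satisfies $\zeta(p)\ge\xi(p)^2$. If $\zeta(p)=0$, then $f_k(p)=0$ for all $k$. If $\zeta(p)>0$, then $f_k(p)<0$ for large $k$. This proves (iii).

In the second case, the closed symmetric convex set $A-A$ contains no ball of $L$ about $0$. By separation, there are $y_n\in X^*$ with $\|y_n\|=\|y_n|_L\|=1$ and $\sup_{A-A}|y_n|\to0$. Then $y_n\to0$ pointwise on $L_0$, and hence on $L$.

We choose $f_k\in X^*$ and $q_k\in L$ inductively. Let $\delta_k=4^{-k}/(1+\sum_{j<k}\|f_j\|)$. Put $f_k=2y_n/\delta_k$, with $n$ so large that $\sigma_k\le1/k$ and $|f_k(q_j)|\le4^{-k}$ for $j<k$. Then take $q_k\in L$ with $\|q_k\|\le\delta_k$ and $f_k(q_k)=1$. In this way,
$$|f_k(q_j)|\le4^{-\max\{j,k\}}\qquad(j\ne k).$$
Set $p_k=2(q_{k-1}+q_k)$, where $q_0=0$. Then (i), (ii) and (iv) hold. Also $|f_k(p_j)|\le4$ for all $j,k$, and $f_k(p_j)\to0$ as $k\to\infty$ for each $j$. Since $p_j\to0$, every point of the closed convex hull has the form $\sum_j\lambda_jp_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. So (iii) follows by dominated convergence. ∎

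We can now prove the existence theorem.

**Theorem 2.5.** *Let $C\subseteq D$, and let $H,K$ be $\tau$-compact subsets of $C$. Suppose that $T:C\to2^{X^*}$ is $\tau$-admissible and that $S:C\to2^C$ satisfies*

(i) *$S(x)$ is closed and convex, and meets $H$, for each $x\in C$;*

(ii) *whenever $x_n\to x$ in $(C,\tau)$,*
$$d(\cdot,S(x_n))\to0\ \text{ uniformly on bounded subsets of }S(x),\tag{2.5}$$
$$d(x,S(x))\le\liminf_nd(x_n,S(x_n));\tag{2.6}$$

(iii) *$\operatorname{cone}(D-S(x))$ is polyhedral for each $x\in K$ with $x\in S(x)\ne\{x\}$;*

(iv) *for some $\varepsilon_0>0$, every $x\in C\setminus K$ with $d(x,S(x))\le\varepsilon_0$ and every $y\in T(x)$ admit $z\in S(x)\cap H$ with $\langle y,z-x\rangle<0$.*

*Then QVI$(T,S,C,D)$ has a solution in $K$.*

Condition (ii) holds if $S$ is $\tau$-Hausdorff continuous. Indeed, (2.5) is then clear, and (2.6) follows because the continuous convex function $d(\cdot,S(x))$ is $\tau$-lower semicontinuous. Condition (iii) holds in each case of Proposition 2.2. If $C$ is $\tau$-compact, we may take $H=K=C$, and (iv) is void.

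**Proof.** Let $H'\subseteq C$ be the closed convex hull of $H$. It is $\tau$-compact. By (iv) and Proposition 2.1,
$$S(x)\cap H'\cap P(x)\ne\emptyset\quad\text{if }x\in C\setminus K\text{ and }d(x,S(x))\le\varepsilon_0.\tag{2.7}$$

Fix $\varepsilon\in(0,\varepsilon_0]$, and let $E=\{x\in C;\ d(x,S(x))\le\varepsilon\}$. We first show that $S(x)\cap P(x)=\emptyset$ for some $x\in E$.

Suppose not. Put $S_\varepsilon(x)=\{z\in C;\ d(z,S(x))<\varepsilon\}$, and define
$$G(x)=\begin{cases}S_\varepsilon(x)\cap P(x),&x\in E,\\ S_\varepsilon(x),&x\in C\setminus E.\end{cases}$$
Each $G(x)$ is nonempty and convex, and $x\notin G(x)$. For $z\in C$,
$$\{x\in C;\ z\notin G(x)\}=\{x\in C;\ d(z,S(x))\ge\varepsilon\}\cup\{x\in E;\ z\notin P(x)\}.$$
The first set on the right is sequentially $\tau$-closed by (2.5). So is the second, by (2.6) and admissibility. Hence the lower sections of $G$ are relatively open in each $\tau$-compact subset of $C$.

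Consequently, there is a finite set $Z\subseteq C$ that meets $G(x)$ for every $x\in K$. For $x\in C\setminus K$, the set $G(x)$ meets $H'$, by (i) and (2.7). The convex hull $Q$ of $H'\cup Z$ is $\tau$-compact. On $Q$, the multifunction $x\mapsto G(x)\cap Q$ has nonempty convex values and open lower sections. By Browder's theorem [2] it has a fixed point, which is a contradiction.

The point $x\in E$ just obtained lies in $K$, by (2.7). Letting $\varepsilon\to0$ and using Proposition 2.1, we find $x_n\in K$ and $y_n\in T(x_n)$ such that $d(x_n,S(x_n))\to0$ and
$$h_n(w):=\langle y_n,w-x_n\rangle\ge0,\qquad\forall w\in S(x_n).$$
Passing to a subsequence, we may assume that $x_n\to\bar x\in K$ in $\tau$. By (2.6), $\bar x\in S(\bar x)$. If $S(\bar x)=\{\bar x\}$, then $\bar x$ is a solution.

Otherwise, suppose that some $z\in S(\bar x)$ lies in $P(\bar x)$, and choose $r>0$ with $B(z,r)\subseteq P(\bar x)$. By (iii) and (2.5), Proposition 2.3 applies to $A=S(\bar x)$ and $A_n=S(x_n)$. It gives $w\in D\cap B(z,r)$ with $h_n(w)\ge0$, and so $w\notin P(x_n)$, for infinitely many $n$. Admissibility then gives $w\notin P(\bar x)$, a contradiction.

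Thus $S(\bar x)\cap P(\bar x)=\emptyset$, and Proposition 2.1 completes the proof. ∎

In a reflexive space, the coercivity condition of Theorem A is enough.

**Theorem 2.6.** *Let $X$ be reflexive, $C\subseteq D$, $R>0$ and $C_R=C\cap B(R)\neq\emptyset$. Suppose that $T:C\to2^{X^*}$ is weakly admissible and that $S:C\to2^C$ satisfies*

(i) *$S(x)$ is closed and convex, and meets $\operatorname{int}B(R)$, for each $x\in C_R$;*

(ii) *the graph of $S$ is weakly sequentially closed, and (2.5) holds whenever $x_n\to x$ weakly in $C_R$;*

(iii) *$\operatorname{cone}(D-S(x))$ is polyhedral for each $x\in C_R$ with $x\in S(x)\ne\{x\}$;*

(iv) *if $x\in S(x)$, $\|x\|=R$ and $y\in T(x)$, then $\langle y,x-z\rangle\ge0$ for some $z\in S(x)$ with $\|z\|<R$.*

*Then QVI$(T,S,C,D)$ has a solution in $B(R)$.*

**Proof.** We apply Theorem 2.5 in the weak topology to $S_R(x)=S(x)\cap B(R)$ on $C_R$, with $H=K=C_R$. Let $x_n\to x$ weakly in $C_R$, and fix $z_0\in S(x)$ with $\|z_0\|<R$.

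For $t\in(0,1)$ and $a\in S_R(x)$, the point $(1-t)a+tz_0$ belongs to $S(x)$ and has norm at most $R-t(R-\|z_0\|)$. For large $n$, the points of $S(x_n)$ that approximate it according to (2.5) lie in $B(R)$, uniformly in $a$. Hence
$$\limsup_n\sup_{a\in S_R(x)}d(a,S_R(x_n))\le2Rt.$$
Since $t$ is arbitrary, $S_R$ satisfies (2.5).

For (2.6), take nearest points $z_n\in S_R(x_n)$ to $x_n$. Pass to a subsequence that realizes the lower limit and along which $z_n\to z$ weakly. Then $z\in S_R(x)$ and $\|x-z\|\le\liminf_n\|x_n-z_n\|$.

Finally, $S_R(x)$ and $S(x)$ have the same affine hull. By (2.1), $\operatorname{cone}(D-S_R(x))=\operatorname{cone}(D-S(x))$.

We obtain $\bar x\in S_R(\bar x)$ and $\bar y\in T(\bar x)$ such that $\bar x$ minimizes $\bar y$ on $S_R(\bar x)$. This minimum is also attained in $\operatorname{int}B(R)$: at $\bar x$ if $\|\bar x\|<R$, and at the point given by (iv) otherwise. A local minimum of a linear function on the convex set $S(\bar x)$ is global. So $\bar x$ is a solution. ∎

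For example, let $Q$ be the nonnegative cone of $X=L^p(\Omega)$ or $X=W_0^{1,p}(\Omega)$, with $1<p<\infty$. Let $m:Q\to Q$ map weakly convergent sequences to norm convergent ones. The obstacle constraint $S(x)=m(x)+Q$ satisfies (ii) and (iii) with $C=D=Q$, because $Q-Q=X$. The operator $T$ need only be defined on $Q$.

We next show that the bound on the codimension cannot be improved for any weakly compact convex set other than a point.

**Theorem 2.7.** *For a nonempty weakly compact convex set $A\subseteq X$, the following are equivalent.*

(a) *$A$ is a singleton, or $\operatorname{aff}A$ has codimension at most one in $X$.*

(b) *QVI$(T,S,D,D)$ has a solution whenever $D$ is weakly compact, $T$ is weakly admissible, and $S(x)=m(x)+A\subseteq D$, where $m$ is sequentially continuous from the weak topology to the norm topology.*

*If (a) fails, then for every $\delta>0$ there is a counterexample to (b) in which $m$ is defined and $\delta$-Lipschitz on $X$, the operator $T$ is single-valued and monotone, and $x\mapsto\langle T(x),x-z\rangle$ is weakly lower semicontinuous on $D$ for each $z\in D$.*

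**Proof.** That (a) implies (b) follows from Theorem 2.5, with $C=H=K=D$, and Proposition 2.2(a).

Suppose that (a) fails. Choose $\ell\in X^*$ that is not constant on $A$. After scaling $\ell$ and translating $A$, we may assume that $0\in A$ and $\ell(A)=[-1,1]$. Fix $a^\pm\in A$ with $\ell(a^\pm)=\pm1$.

Take $p_k$, $f_k$ and $\sigma_k$ from Proposition 2.4, and put $\eta_k=2\sigma_k+1/k$. Choose $k_0$ such that, for $k\ge k_0$,
$$|\ell(p_k)|\le\tfrac14,\qquad\sigma_k+2\eta_k\le\tfrac14,\qquad2^{k+1}\|\ell\|\,\|p_k-p_{k+1}\|\le\delta .$$
From now on all indices are at least $k_0$. Let $\Lambda$ be the closed convex hull of the points $p_k$. It is compact and contains $0$. Put $D=A+\Lambda$.

Define $\psi:R\to\Lambda$ as follows. Set $\psi(2^{-k})=p_k$ and interpolate affinely. Set $\psi(s)=0$ for $s\le0$, and $\psi(s)=p_{k_0}$ for $s\ge2^{-k_0}$. Then $m(x)=\psi(\ell(x))$ is $\delta$-Lipschitz and weak-to-norm continuous, and $S(x)=m(x)+A\subseteq D$.

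Let $g_k=f_k+\eta_k\ell$ and $h_k=g_k-\frac12$. Since $A\subseteq A-A$, we have $|f_k|\le\sigma_k$ on $A$. Proposition 2.4 and the choice of $k_0$ give
$$h_k<0\ \text{ on }A,\qquad h_k\ge\tfrac14\ \text{ on }A+[p_k,p_{k+1}],\tag{2.8}$$
$$\text{for each }z\in D,\quad h_k(z)<0\ \text{ for all large }k.\tag{2.9}$$
Define
$$T(x)=-\ell+\sum_{k\ge k_0}16k\,h_k(x)^+g_k,\qquad x\in D.\tag{2.10}$$
By (2.9), the sum is finite at each point. Every summand is monotone, so $T$ is monotone. For $z\in D$,
$$\langle T(x),x-z\rangle=-\ell(x-z)+\sum_{k\ge k_0}16k\,h_k(x)^+\big(h_k(x)-h_k(z)\big).$$
Each term is weakly continuous in $x$. By (2.9), all but finitely many terms are nonnegative on all of $D$. Hence this function is weakly lower semicontinuous, and $T$ is weakly admissible.

Now let $x\in S(x)$. If $\ell(x)\le0$, then $S(x)=A$, and $T(x)=-\ell$ by (2.8). Therefore $\langle T(x),a^+-x\rangle\le-1$, and $x$ is not a solution.

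If $\ell(x)>0$, then $m(x)\in[p_k,p_{k+1}]$ for some $k$, so $h_k(x)\ge\frac14$. Take $z=m(x)+a^-\in S(x)$. The vector $x-z$ belongs to $A-A$, and $\frac34\le\ell(x-z)\le2$. So, for every $j$,
$$g_j(x-z)\ge-\sigma_j+\tfrac34\eta_j\ge\tfrac3{4j}.$$
It follows that
$$\langle T(x),x-z\rangle\ge-2+16k\cdot\tfrac14\cdot\tfrac3{4k}=1 .$$
Again $x$ is not a solution. ∎

**Corollary 2.8.** *Statement B holds in $R^n$ if and only if $n\le2$. It holds in every Banach space, even without finite-dimensionality of $H$, if its condition (ii) is replaced by condition (iii) of Theorem 2.5.*

**Proof.** Condition (iv) of Statement B evaluates $S$ on $D\setminus K$, and $K\subseteq C$. So it presupposes $D\subseteq C$. Restrict $T$ and $S$ to $D$, and apply Theorem 2.5 with $H\cap D$ and $K\cap D$. This proves the second assertion. For $n\le2$, every convex set with more than one point has codimension at most one, so Statement B holds.

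For $n\ge3$, take the counterexample of Theorem 2.7 with $A$ a segment. Put $C=R^n$ and $H=K=D$. The map $S$ is already defined on $R^n$. For $x\notin D$, put $T(x)=x-\pi(x)$, where $\pi$ is the Euclidean projection onto $D$. Then $\langle T(x),z-x\rangle<0$ for all $z\in D$, so every hypothesis of Statement B holds. A solution would lie in $D$, and there is none. ∎

The uniformity in (2.5) is also needed.

**Example 2.9.** Let $X=\ell^2$, with unit vectors $e_0,e_1,\dots$, and let $\ell(x)=x_0$. Put
$$A=\Big\{a;\ |a_0|\le1,\ \ a_j\ge0\ (j\ge1),\ \ \sum_{j\ge1}a_j^2\le1\Big\}.$$
For $k\ge k_0=8$, let
$$f_k(x)=-4^kx_k,\qquad p_k=-4^{1-k}e_{k-1}-4^{-k}e_k,\qquad\eta_k=1/k .$$
Define $\Lambda$, $D$, $\psi$, $h_k$ and $T$ as in the proof of Theorem 2.7. We have $f_k\le0$ on $A$, $f_k\to0$ pointwise on $\Lambda$, and $f_k=1$ on $[p_k,p_{k+1}]$. So $h_k<0$ on $A$, condition (2.9) holds, and $T$ is weakly admissible.

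Choose continuous functions $\beta_k:R\to(0,1]$ that equal $4^{-k}/8$ on $[2^{-k-1},2^{-k}]$ and equal $1$ outside $(2^{-k-2},2^{-k+1})$. With $s=\min\{x_0,2^{-8}\}$, put
$$S(x)=\psi(s)+\{a\in A;\ a_k\le\beta_k(s)\text{ for all }k\ge8\}.$$
For each $s$, only finitely many $\beta_k(s)$ differ from $1$. Hence $\operatorname{aff}S(x)=X$ for every $x$. The graph of $S$ is weakly sequentially closed, which gives (2.6). Truncating coordinates shows that $d(z,S(x^n))\to0$ for each $z\in S(x)$ whenever $x^n\to x$ weakly. Thus $S$ is Mosco continuous.

Let $x\in S(x)$. If $x_0\le0$, then $S(x)=A$ and $T(x)=-\ell$, so $x$ is not a solution. If $x_0>0$, choose $k\geq 8$ with $s\in[2^{-k-1},2^{-k}]$. Then $f_k(x)\ge\frac78$ and $h_k(x)>\frac14$, whence $\langle T(x),e_0\rangle>0$. The point $x-(x_0+1)e_0\in S(x)$ shows that $x$ is not a solution. So uniform convergence in (2.5) cannot be replaced by pointwise convergence.

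We finish by showing that interior points force a hidden continuity.

**Theorem 2.10.** *Let $C=D$ have nonempty interior, and let $T$ be admissible for the norm topology. Then there is a norm-to-weak\* upper semicontinuous multifunction $\widetilde T$ on $D$, whose values are nonempty convex $w^*$-compact subsets of the dual unit ball, with the following property. For every $S:D\to2^D$ whose values are convex and meet $\operatorname{int}D$, the problems QVI$(T,S,D,D)$ and QVI$(\widetilde T,S,D,D)$ have the same solutions $\bar x$.*

**Proof.** Put $P^\circ(x)=P(x)\cap\operatorname{int}D$. For $x\in D$ and $z\in X$, let $\rho(x,z)$ be the supremum of those $r\in(0,1]$ for which $\operatorname{int}B(z,r)\subseteq P^\circ(x')$ for all $x'$ in some neighborhood of $x$ in $D$. Set $\rho(x,z)=0$ if there is no such $r$. Then $\rho(\cdot,z)$ is lower semicontinuous.

We claim that $\rho(x,z)>0$ whenever $z\in P^\circ(x)$. Take a closed ball $V\subseteq P^\circ(x)$ centered at $z$. By admissibility, $V$ is the increasing union of the closed convex sets
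$$V_j=\{w\in V;\ \langle y,w-x'\rangle\le0\text{ for all }x'\in D\cap B(x,1/j),\ y\in T(x')\}.$$
By Baire's theorem, some $V_j$ contains a ball $B(w,2r)$ with $0<r\le1$. Increasing $j$, we may assume that $2z-w\in V_j$ and that $z\in P(x')$ for all $x'\in D\cap B(x,1/j)$. By convexity, $B(z,r)\subseteq V_j$. For these $x'$, every $y\in T(x')$ is nonzero. So $\langle y,\cdot-x'\rangle$ is negative on $\operatorname{int}B(z,r)$, and the claim follows.

Define
$$\widetilde T(x)=\{y\in X^*;\ \|y\|\le1,\ \ \langle y,z-x\rangle\le-\rho(x,z)\text{ for all }z\in P^\circ(x)\}.$$
This set is convex and $w^*$-compact. If $P^\circ(x)=\emptyset$, it is the whole unit ball. Otherwise, every $y\in T(x)$ is nonzero and $y/\|y\|\in\widetilde T(x)$.

Suppose that $x_\alpha\to x$ in norm and that $y_\alpha\in\widetilde T(x_\alpha)$ converges weak\* to $y$. Let $z\in P^\circ(x)$ and $0<r<\rho(x,z)$. Eventually $\rho(x_\alpha,z)>r$, so $z\in P^\circ(x_\alpha)$ and $\langle y_\alpha,z-x_\alpha\rangle\le-r$. Passing to the limit gives $y\in\widetilde T(x)$. Thus $\widetilde T$ has a closed graph and takes its values in a $w^*$-compact set. Hence it is upper semicontinuous.

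Let $\widetilde P$ be associated with $\widetilde T$ as $P$ is with $T$. The claim gives $P^\circ(x)\subseteq\widetilde P(x)$. If $P^\circ(x)=\emptyset$, then $0\in\widetilde T(x)$ and $\widetilde P(x)=\emptyset$. Otherwise $\widetilde P(x)\subseteq P(x)$, because $\widetilde T(x)$ contains the normalized elements of $T(x)$. In both cases, $\widetilde P(x)\cap\operatorname{int}D=P^\circ(x)$.

The set $S(x)\cap\operatorname{int}D$ is dense in $S(x)$, and $P(x)$ and $\widetilde P(x)$ are open. So $S(x)$ meets $P(x)$ if and only if it meets $\widetilde P(x)$. Proposition 2.1 completes the proof. ∎

The operators allowed in Theorems 2.5 and 2.6 cannot in general be reduced in this way.

**Example 2.11.** Let $C=D$ be the nonnegative cone of $X=\ell^2$, with unit vectors $e_1,e_2,\dots$. For $k\ge2$, choose continuous functions $\alpha_k:R\to[0,1]$ with pairwise disjoint supports in $(0,\infty)$ and $\alpha_k(1/k)=1$. Put
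$$T(x)=-e_1-\sum_{k\ge2}k\,\alpha_k(x_1)(1-k^2x_k)^+e_k .$$
For $z\in D$, the $k$-th term of $\langle T(x),x-z\rangle$ is weakly continuous in $x$ and is at least $-\alpha_k(x_1)/k$. The sum $\sum_k\alpha_k(x_1)/k$ converges uniformly. So $x\mapsto\langle T(x),x-z\rangle$ is weakly lower semicontinuous, and $T$ is weakly admissible.

Suppose that a norm-to-weak upper semicontinuous $\widetilde T$, with nonempty convex weakly compact values, has the same solutions as $T$ on every closed convex $A\subseteq D$ with $\operatorname{aff}A=X$.

The point $u_k=e_1/k$ has $T(u_k)=-e_1-ke_k$. It solves VI$(T,A_k)$, where $A_k=\{z\in D;\ z_1+kz_k\le1/k\}$ has affine hull $X$. So some $y^k\in\widetilde T(u_k)$ satisfies $\langle y^k,z-u_k\rangle\ge0$ on $A_k$. Testing with $0$, $u_k+e_j$ and $e_k/k^2$ gives
$$y^k_1\le0,\qquad y^k_j\ge0\ \ (j\ne1,k),\qquad y^k_k\ge ky^k_1 .$$
If $y_1^k=0$, then $u_k$ solves VI$(\widetilde T,D)$, although it does not solve VI$(T,D)$. Hence $y_1^k<0$.

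The set $A_k'=\{z\in D;\ \langle y^k,z-u_k\rangle\ge0\}$ therefore contains a relative neighborhood of $0$ in $D$, so its affine hull is $X$. Since $u_k$ solves VI$(\widetilde T,A_k')$, it solves VI$(T,A'_k)$. This means that $A_k'\subseteq A_k$. Comparing the two sets along the ray through $e_k$ gives $|y_k^k|\ge k|y^k_1|$.

By upper semicontinuity, the sequence $(y^k)$ is bounded and has a weak cluster point $y\in\widetilde T(0)$. Then $y_1=0$ and $y_j\ge0$ for all $j\ge2$. So $0$ solves VI$(\widetilde T,D)$. But $T(0)=-e_1$, so $0$ does not solve VI$(T,D)$. This contradiction shows that no such $\widetilde T$ exists.
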